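\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{frontmatter}

\title{Policy Iteration for the Discrete-Time Mean-Variance Problem Can Stall Until Its Last Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study exact policy iteration for the $T$-period exploratory mean-variance problem of \citet{cui2023}, with the Lagrange multiplier fixed. Two steps suffice from their linear Gaussian initial policies, and $T$ steps suffice from any admissible policy. We show that the second bound cannot be improved, even for approximate optimality. For every mean and positive variance there is a finitely supported return law with the following property. At small temperature, changing a linear Gaussian policy on a set of wealth levels of arbitrarily small measure makes policy iteration as slow as value iteration, up to a prescribed error. Consequently, the optimality gaps before step $T$ can approximate any nonincreasing nonnegative sequence, including a constant one. The construction combines Behrend's spheres with a set of arithmetic Kakeya type. For normal and skewed $t$ returns, at any temperature, we also show that the gap after $T-1$ steps is unbounded over Gaussian initial policies with the optimal mean.
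\end{abstract}

\end{frontmatter}

\section{Introduction}

The mean-variance (MV) model of \citet{markowitz1952} asks for the portfolio of least variance among those with a given expected return. \citet{li2000} solved its multi-period version by embedding it in a linear-quadratic (LQ) control problem. Building on the entropy-regularized formulation of \citet{wzz2020}, \citet{wang2020} developed a reinforcement learning (RL) approach in continuous time. Their algorithm rests on a policy improvement theorem, and on the fact that policy iteration reaches the optimum in two steps from suitable Gaussian policies. \citet{cui2023} carried this approach over to discrete time, where only the mean and variance of the return enter the solution. Their convergence theorem takes $T$ steps for $T$ periods. This raises the question of whether the dependence on the horizon is real.

Policy iteration goes back to \citet{howard1960}, and in control problems it is usually fast. For LQ problems with linear stabilizing initial policies it converges quadratically \citep{kleinman1968,hewer1971}. For entropy-regularized diffusions, \citet{huang2025} and \citet{tran2025} proved convergence, \citet{ma2024} obtained a superexponential rate on a finite horizon, and \citet{deng2026} treated controlled volatility. For finite-horizon tabular Markov decision processes (MDPs), \citet{hu2026} proved that $T$ steps suffice, and remarked that far fewer are typically needed.

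The lower bounds that we know of rely on the freedom to design the states, transitions and costs of an MDP. \citet{fearnley2010} gave an exponential bound, and \citet{zhong2026} gave a superpolynomial bound for deterministic MDPs. Closest to our work are chain examples, such as that of \citet{johnson2023}, in which the optimal action spreads by one state per iteration. The MV problem offers little of this freedom. Its state and action are scalar, its dynamics are linear, its cost is quadratic, and its optimal value is known in closed form. Once the mean and variance are fixed, only the shape of the return law and the initial policy remain to be chosen. We are not aware of an earlier lower bound of order $T$ for this problem.

The first contribution of this paper is to determine the worst case over these two choices at small temperature. The formula in the convergence theorem of \citet{cui2023} describes value iteration, and hence is an upper bound for policy iteration. From their own initial policies the bound is far from tight. We prove that it becomes tight, up to any prescribed error, for a suitable finitely supported return law, once the initial policy is changed on a set of arbitrarily small measure. The mean and variance of the law can be prescribed. It follows that any nonincreasing convergence curve that ends at step $T$ can be approximated. This parallels the theorem of \citet{greenbaum1996} for GMRES.

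The second contribution concerns the normal and skewed $t$ markets considered by \citet{cui2023}, and holds at every temperature. Start from the optimal policy and enlarge only its exploration variance, in the last period and on a bounded wealth interval. If the enlargement is big enough, the gap after $T-1$ steps exceeds any given number.

Section 2 states the problem. Section 3 gives the upper bounds and the matching lower bound, and Section 4 treats normal and skewed $t$ returns. Section 5 concludes. The theorems are proved in the appendices.

\section{The Exploratory Mean-Variance Problem in Discrete Time}

\subsection{The classical problem}

The market has a risk-free asset with gross return $r_f>0$ and one risky asset. The excess returns $r_0,\dots,r_{T-1}$ are independent copies of a variable $r$ with mean $a$ and variance $\sigma^2\in(0,\infty)$. Wealth follows $x_{t+1}=r_fx_t+r_tu_t$, where $u_t$ is the risky holding. For a Lagrange multiplier $w$, which is fixed throughout, the investor minimizes $\E(x_T-w)^2$.

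We use the state $y_t=r_f^{T-t}x_t-w$ and write $u_t$ for $r_f^{T-t-1}u_t$. Then
\[
y_{t+1}=y_t+r_tu_t,
\]
and the cost is $\E y_T^2$. Put
\[
\kappa=\frac{a}{a^2+\sigma^2},\qquad \theta=\frac{\sigma^2}{a^2+\sigma^2},\qquad P_t=\theta^{T-t},\qquad c_t=(a^2+\sigma^2)P_{t+1}.
\]
Completing the square gives
\begin{equation}\label{square}
P_{t+1}\E(y+ru)^2=P_ty^2+L_t(y,u),\qquad L_t(y,u)=c_t(u+\kappa y)^2 .
\end{equation}
Thus the optimal holding is $-\kappa y$, and $L_t$ is the loss from deviating from it. The classical optimal cost is $P_0y_0^2$. We measure errors relative to this number.

\subsection{The exploratory problem}

A policy $\pi$ specifies a measurable family of densities $\pi_t(\cdot\mid y)$, from which $u_t$ is drawn independently of $r_t$. At temperature $\lambda>0$ its value is
\[
J^\pi(t,y)=\E\Big[y_T^2+\lambda\sum_{s=t}^{T-1}\int\pi_s(u\mid y_s)\ln\pi_s(u\mid y_s)\,du\ \Big|\ y_t=y\Big].
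\]
This differs from the objective of \citet{cui2023} by a term that does not depend on the policy. By their Theorem 1, the optimal value $J^*(t,y)$ is $P_ty^2$ plus a function of $t$, and the optimal policy is
\[
\pi_t^*(\cdot\mid y)=\N\big(-\kappa y,\ \lambda/(2c_t)\big).
\]
For a density $\nu$, let
\begin{equation}\label{kl}
D_t(\nu,y)=\lambda\,\mathrm{KL}\big(\nu\,\|\,\pi_t^*(\cdot\mid y)\big)
=\int L_t(y,u)\,\nu(du)+\lambda\int\nu\ln\nu+\frac\lambda2\ln\frac{\pi\lambda}{c_t}.
\end{equation}
By \eqref{square}, the \emph{gap} $e_t^\pi(y)=J^\pi(t,y)-J^*(t,y)\ge0$ satisfies $e^\pi_T=0$ and
\begin{equation}\label{gap}
e_t^\pi(y)=D_t\big(\pi_t(\cdot\mid y),y\big)+\int\E e_{t+1}^\pi(y+ru)\,\pi_t(du\mid y).
\end{equation}
A policy is \emph{admissible} if its gap grows at most quadratically in $y$. It is \emph{Gaussian} if every $\pi_t(\cdot\mid y)$ is a normal density.

A \emph{linear Gaussian} policy has the form $\bar\pi_t(\cdot\mid y)=\N(K_ty,\lambda\beta_t)$ with $\beta_t>0$. The initial policies of \citet{cui2023} are of this form. By \eqref{square}--\eqref{gap}, the gap of $\bar\pi$ is $\bar e_t(y)=g_tP_ty^2+d_t$, where $g_T=d_T=0$ and
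\begin{equation}\label{linear}
\begin{aligned}
1+g_t&=(1+g_{t+1})\big(1+(a^2+\sigma^2)(K_t+\kappa)^2/\theta\big),\\
d_t&=d_{t+1}+\lambda\big[(1+g_{t+1})c_t\beta_t-\tfrac12-\tfrac12\ln(2c_t\beta_t)\big]\ \ge0 .
\end{aligned}
\end{equation}
Every sequence $g_0\ge\dots\ge g_{T-1}\ge0$ arises from some choice of the $K_t$.

\section{Discrete-Time Policy Iteration}

\subsection{Policy improvement and upper bounds}

Exact policy iteration evaluates $\pi^k$ and then sets, at all dates and states,
\[
\pi_t^{k+1}(u\mid y)\propto\exp\big\{-\E J^{\pi^k}(t+1,y+ru)/\lambda\big\}.
\]
We write $e^k_t$ for the gap of $\pi^k$. For $f\ge0$ of at most quadratic growth, the Gibbs variational formula gives two expressions for the Bellman operator:
\begin{equation}\label{bellman}
\begin{aligned}
\B_tf(y)&=\min_\nu\Big\{D_t(\nu,y)+\int\E f(y+ru)\,\nu(du)\Big\}\\
&=-\lambda\ln\int\exp\{-\E f(y+ru)/\lambda\}\,\pi_t^*(du\mid y).
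\end{aligned}
\end{equation}
For $f=e^k_{t+1}$, the minimizer is the new policy, and
\begin{equation}\label{gibbs}
\pi_t^{k+1}(u\mid y)=\pi_t^*(u\mid y)\exp\Big\{\frac{\B_te^k_{t+1}(y)-\E e^k_{t+1}(y+ru)}{\lambda}\Big\}.
\end{equation}

\begin{theorem}\label{upper}
Let $\pi^0$ be admissible.
\begin{enumerate}
\item[(i)] All iterates are admissible, and $e_t^{k+1}\le\B_te_{t+1}^k\le e_t^k$. Moreover, $e_t^k=0$ for $k\ge T-t$.
\item[(ii)] Suppose that $e^0_t\le\bar e_t+\tau$ for all $t$, where $\bar\pi$ is linear Gaussian and $\tau\ge0$. Then, for $k\le T-t$,
\begin{equation}\label{vi}
e_t^k(y)\le g_{t+k}P_ty^2+d_{t+k}+\frac{\lambda k}{2}\ln(1+g_{t+k})+\tau .
\end{equation}
\item[(iii)] If $\pi^0$ is Gaussian, with mean affine in $y$ and variance independent of $y$, then $\pi^2=\pi^*$.
\end{enumerate}
\end{theorem}

This theorem is elementary and serves as a benchmark. Part (i) is the regularized form of the bound of \citet{hu2026}, and part (iii) is the discrete form of the result of \citet{wang2020}.

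For the initial policies of \citet{cui2023} and $\tau=0$, the right side of \eqref{vi} is the formula of their Theorem 2, minus $J^*$. Their proof applies each new policy for one period and then continues with the previous function. It therefore computes $\B_t\cdots\B_{t+k-1}\bar e_{t+k}$, which is value iteration. By part (iii), the policies produced by exact evaluation are optimal after two steps. One might then expect \eqref{vi} to be a crude bound in general. We show next that it is sharp.

\subsection{A matching lower bound}

In Theorem \ref{main} and Corollary \ref{curve}, the constants $c,C>0$ depend only on $a/\sigma$.

\begin{theorem}\label{main}
Fix $a\in\mathbb R$, $\sigma>0$ and $\gamma\in(0,1/2]$. There is a return law with mean $a$, variance $\sigma^2$ and at most $C\gamma^{-1}\ln(1/\gamma)$ atoms for which the following holds.

Let $T\ge2$, $\varepsilon\in(0,1)$ and $y_0\ne0$. Let $\bar\pi$ be any linear Gaussian policy, and assume that
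\begin{equation}\label{temp}
0<\lambda\le\frac{c\,\varepsilon P_0y_0^2}{T\Lambda^2},\qquad
\Lambda=T\ln\frac{2+g_0}{\gamma}+\ln\frac1\varepsilon+\max_t|\ln(\sigma^2\beta_t)| .
\end{equation}
Then there are a set $\mathcal E\not\ni y_0$ of Lebesgue measure at most $\varepsilon|y_0|$ and an admissible Gaussian policy $\pi^0$, equal to $\bar\pi$ at all states outside $\mathcal E$, such that:
\begin{enumerate}
\item[(i)] $e^0_t(y)\le\bar e_t(y)+\varepsilon P_0y_0^2$ for all $t$ and $y$;
\item[(ii)] whenever $t+k\le T-1$, $|y|\le|y_0|$ and $y\notin\mathcal E$,
\[
e_t^k(y)\ge(1-\gamma)^kg_{t+k}P_ty^2-\varepsilon P_0y_0^2 .
\]
\end{enumerate}
The law can also be chosen in any weak neighborhood of any law with mean $a$ and variance $\sigma^2$. In that case $c$ and $C$ depend on the neighborhood as well.
\end{theorem}

By (i), the upper bound \eqref{vi} applies to $\pi^0$. By (ii), its leading term is attained up to the factor $(1-\gamma)^k$. Taking $\gamma$ small compared with $1/T$ gives the following statement.

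\begin{corollary}\label{curve}
Fix $a$, $\sigma>0$, $T\ge2$ and $\varepsilon\in(0,1)$. There is a return law with mean $a$, variance $\sigma^2$ and at most $C(T/\varepsilon)\ln(T/\varepsilon)$ atoms for which the following holds. Let $g_0\ge\dots\ge g_{T-1}\ge0$, $y_0\ne0$ and
\[
0<\lambda\le\frac{c\,\varepsilon P_0y_0^2}{T^3\ln^2\big((2+g_0)T/\varepsilon\big)} .
\]
Then some Gaussian policy $\pi^0$ satisfies $e_t^0(y)\le g_tP_ty^2+\varepsilon P_0y_0^2$ for all $t$ and $y$, and
\[
(1-\varepsilon)g_k-\varepsilon\ \le\ \frac{e_0^k(y_0)}{P_0y_0^2}\ \le\ g_k+\varepsilon,\qquad k=0,\dots,T-1 .
\]
\end{corollary}

\begin{proof}
Choose $K_t$ to produce the given $g_t$, and take $\beta_t=1/(2c_t(1+g_{t+1}))$. Then \eqref{linear} gives $d_t\le\frac\lambda2(T-t)\ln(1+g_0)$. Apply Theorem \ref{main} with $\gamma=\varepsilon/T$ and with $\varepsilon/2$ in place of $\varepsilon$. Here $\Lambda\le CT\ln((2+g_0)T/\varepsilon)$, so \eqref{temp} holds if $c$ is small. The lower bound follows from $(1-\gamma)^k\ge1-\varepsilon$. The upper bounds follow from \eqref{vi}, because $\lambda T\ln(1+g_0)\le\varepsilon P_0y_0^2$.
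\end{proof}

Two features of this result deserve comment. First, the delay does not come from a very poor start. Take $g_0=\dots=g_{T-1}=1$. Up to $\varepsilon P_0y_0^2$, the initial gap is at most the classical optimal cost at every date and state. Yet $T-1$ iterations remove only an $O(\varepsilon)$ fraction of the gap at $y_0$, and iteration $T$ removes all of it. Second, the result needs no extreme Sharpe ratio. The number of atoms is nearly linear in $T$, and $\lambda$ need only be polynomially small relative to the classical optimal cost.

\subsection{Design of the initial policy}

We outline the construction, leaving the proof to the appendix. We plant a sparse set of wealth levels at which the initial policy is nearly optimal and from which it almost always moves to other planted levels. A greedy investor elsewhere is willing to pay nearly her whole gap to enter this set. We offer her a holding that enters it whatever the next return is, and that costs slightly less than the gap. She accepts. After the iteration, the planted levels are still much better than their neighbors, and the situation repeats one period earlier.

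The set must therefore meet two competing requirements. From every $y$ in a given range, some expensive holding $u$ must send all the successors $y+ru$ into the set. This is a property of Kakeya type. However, no cheap holding may send more than a few successors into the set, unless $y$ is already close to it.

For the first requirement we take a high tensor power of a parity construction. Tensor powers are a standard device for the arithmetic Kakeya problem \citep{katz1999,green2019}. For the second we restrict the construction to spheres, following \citet{behrend1946}, and cover the range of wealth with independently perturbed copies.

\section{Normal and Skewed $t$ Markets}

Theorem \ref{main} uses a designed law and a small temperature. The next example needs neither. Its assumptions hold for normal returns and for skewed $t$ returns with finite variance.

\begin{theorem}\label{smooth}
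Suppose that $r$ has a bounded density that is bounded away from zero near the origin. Fix $\lambda>0$, $T\ge2$ and $y_0$. Let $\pi^0$ equal $\pi^*$, except that at date $T-1$ and for $|y-y_0|\le T$ its variance is increased until $D_{T-1}(\pi^0_{T-1}(\cdot\mid y),y)=H$. There are $c,C>0$, independent of $H$, such that for all large $H$,
\[
cH^{(2/3)^k}\le e^k_{T-1-k}(y_0)\le CH^{(2/3)^k},\qquad k=0,\dots,T-1 .
\]
In particular, $e_0^{T-1}(y_0)\to\infty$ as $H\to\infty$, whereas $e_0^T=0$.
\end{theorem}

Thus the count $T$ is sharp in each of these markets. The theorem also shows that the variance in Theorem \ref{upper}(iii) cannot be allowed to depend on wealth, even when the mean is optimal. Unlike Theorem \ref{main}, it relies on a very large initial gap, since the exponent $(2/3)^{T-1}$ is exponentially small in $T$.

\section{Conclusion}

Exact policy iteration solves the discrete-time exploratory MV problem in two steps from a linear Gaussian policy, and in $T$ steps from any admissible policy. If only the mean and variance of the return are specified and the temperature is small, the gaps at the initial state can approximate any nonincreasing curve until step $T$. The formula of \citet{cui2023} then gives the leading term of the worst case. Fast convergence depends on the exact form of the initial policy, and does not follow from the LQ structure alone.

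Our initial policies are discontinuous in wealth, and the set in Theorem \ref{main} consists of extremely short intervals. The results therefore do not apply to algorithms that keep the policy linear and the value function quadratic. We do not know whether a stall as complete as that of Corollary \ref{curve} can occur with exactly normal returns, or how far condition \eqref{temp} can be relaxed.

\appendix

\section{Proof of Theorem \ref{upper}}

(i) Taking $\nu=\pi_t^k(\cdot\mid y)$ in \eqref{bellman} gives $\B_te^k_{t+1}\le e_t^k$. If $e_{t+1}^{k+1}\le e_{t+1}^k$, then \eqref{gap} gives $e_t^{k+1}\le\B_te^k_{t+1}$, because $\pi_t^{k+1}$ is the minimizer in \eqref{bellman}. Backward induction on $t$ proves both inequalities, and with them admissibility. Since $\B_t0=0$ and $e_T^k=0$, we get $e_t^k=0$ for $k\ge T-t$.

(ii) For $g,d\ge0$, identity \eqref{square} and a Gaussian integral give
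\[
\B_t\big(gP_{t+1}y^2+d\big)=gP_ty^2+d+\frac\lambda2\ln(1+g).
\]
The operators $\B_t$ are monotone, and $e_t^k\le\B_t\cdots\B_{t+k-1}e^0_{t+k}$ by (i). This proves \eqref{vi}.

(iii) The function $J^{\pi^0}(t+1,\cdot)$ is a quadratic polynomial that dominates $J^*(t+1,\cdot)$. So it equals $A(y-b)^2$ plus a constant, with $A>0$. Hence $\pi^1_t(\cdot\mid y)$ is normal with mean $-\kappa(y-b)$ and constant variance. Its divergence from $\pi_t^*(\cdot\mid y)$ does not depend on $y$. By \eqref{gap} every $e^1_t$ is constant, and \eqref{gibbs} gives $\pi^2=\pi^*$. \qed

\section{Proof of Theorem \ref{main}}

We will use the inequality
\begin{equation}\label{dv}
D_t(\nu,y)\ge(1-\zeta)\int L_t(y,u)\,\nu(du)-\frac\lambda2\ln\frac1\zeta,\qquad 0<\zeta<1 .
\end{equation}
It follows from $\mathrm{KL}(\nu\|\mu)\ge\int f\,d\nu-\ln\int\exp(f)\,d\mu$, with $\mu=\pi_t^*(\cdot\mid y)$ and $f=(1-\zeta)L_t/\lambda$.

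\subsection*{Step 1: An arithmetic construction}

\begin{lemma}\label{gadget}
There is an absolute constant $C_0$ with the following property. Let $Q\ge2$ be even, let $m=\lceil C_0\ln Q\rceil$, and let $X\ge Q$. Then $m\ge9$, and there is a finite nonempty set $\Gamma\subset\Z^2$ of pairs $(z,v)$ with distinct first coordinates such that, for every odd $n\in[-Q,Q]$, the set $G_n=\{z+nv:(z,v)\in\Gamma\}$ satisfies:
\begin{enumerate}
\item[(a)] $|G_n|\le X^{-20}|\Gamma|$;
\item[(b)] if $\alpha_1,\alpha_2,\alpha_3$ are nonzero integers with $\sum\alpha_i=0$ and $\sum|\alpha_i|\le4Q$, and $\xi_i\in G_n$ satisfy $\sum\alpha_i\xi_i=0$, then $\xi_1=\xi_2=\xi_3$;
\item[(c)] $|z|$, $|v|$ and $|z+nv|$ are at most $X^{m-9}$ on $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\mathbf z\in\{0,\dots,8Q-1\}^N$, let $\mathbf v\in\{0,1\}^N$ be $\mathbf z$ reduced modulo $2$. For odd $n\in[-Q,Q]$, the coordinates of $\mathbf z+n\mathbf v$ are even and lie in $[-Q,9Q)$. So this vector takes at most $(5Q)^N$ values.

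Each of $|\mathbf z|^2$, $\mathbf z\cdot\mathbf v$ and $|\mathbf v|^2$ takes at most $64Q^2N$ values. Hence all three are constant on some set $\Gamma'$ of at least $(8Q)^N/(64Q^2N)^3$ pairs $(\mathbf z,\mathbf v)$. For each $n$, the vectors $\mathbf z+n\mathbf v$ from $\Gamma'$ lie on one sphere. Take $N=\lceil C_1\ln X\rceil$, with $C_1$ an absolute constant so large that
\[
(5/8)^N(64Q^2N)^3\le X^{-20}.
\]

Put $q=40Q^2$ and $\phi(\mathbf x)=\sum_iq^{i-1}x_i$. If an integer vector has all coordinates smaller than $q$ in modulus and $\phi(\mathbf x)=0$, then $\mathbf x=0$. Let $\Gamma$ be the image of $\Gamma'$ under $\phi\times\phi$. Its first coordinates are distinct, $|\Gamma|=|\Gamma'|$, and (a) holds.

The relation in (b) lifts to the corresponding vectors, since the coordinates of their combination are at most $36Q^2<q$ in modulus. One of three points on a sphere is then a proper convex combination of the other two, so all three coincide. Finally, the numbers in (c) are at most $q^N$, and $q^N\le X^{m-9}$ if $C_0$ is large enough.
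\end{proof}

\subsection*{Step 2: The return law}

Call a finite set $\A\subset\Z$ \emph{rigid} if $(n_1-n_2)/(n_1-n_3)$ takes different values on different ordered triples of distinct elements. Put $\gamma_1=\gamma/3$.

\begin{lemma}\label{law}
There are $\rho>0$, an even integer $Q$, a rigid set $\A$ of $M$ odd integers in $[-Q,Q]$, and a law $\Pr(r=\rho n)=p_n$, $n\in\A$, with mean $a$ and variance $\sigma^2$, such that $M\le C\gamma^{-1}\ln(1/\gamma)$, $Q\le CM^6$, and
\begin{equation}\label{leverage}
2m\max_{n\in\A}\,p_n\Big(1+\frac{(\rho n-a)^2}{\sigma^2}\Big)\le\gamma_1,\qquad m=\lceil C_0\ln Q\rceil .
\end{equation}
\end{lemma}

\begin{proof}
Start from a law with the given moments and $j\ge3$ atoms. One choice puts masses $1/8$, $3/4$, $1/8$ at $a-2\sigma$, $a$, $a+2\sigma$. Surround the atoms by short disjoint intervals, and suppose each atom is replaced by an arbitrary distribution on its interval. If the intervals are short enough, a small change of three of the masses restores the total mass and the first two moments. This is because the Vandermonde matrix of three distinct points is invertible.

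Let $M$ be a multiple of $j$. Choose $\rho$ so that every interval contains at least $10M^6$ odd multiples of $\rho$, with $Q\le CM^6$. Draw $M/j$ of these multiples from each interval, independently and uniformly, and call the results $\rho n_1,\dots,\rho n_M$. They are distinct and rigid unless one of at most $2M^6$ polynomials vanishes. These are the differences $n_i-n_{i'}$ and the expressions
\[
(n_{i_1}-n_{i_2})(n_{i'_1}-n_{i'_3})-(n_{i_1}-n_{i_3})(n_{i'_1}-n_{i'_2})
\]
for two different ordered triples of distinct indices. By unique factorization, none is the zero polynomial. By the Schwartz--Zippel bound \citep{schwartz1980}, each vanishes with probability at most $2/(10M^6)$. So a suitable draw exists.

Give equal masses to the atoms within each interval. The maximum in \eqref{leverage} is then at most $C/M$, while $m\le C\ln M$. Hence \eqref{leverage} holds for some $M\le C\gamma^{-1}\ln(1/\gamma)$.
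\end{proof}

This also gives the last assertion of the theorem. Any law with the given moments can be approximated by starting laws of the above kind: approximate $r$ in $L^2$ by simple variables with at least three values, and restore the moments by an affine map. Then take the intervals short.

Write $y+\rho nu=(y+au)+\frac{\rho n-a}{\sigma}\,\sigma u$. The Cauchy--Schwarz inequality and \eqref{leverage} show that, for all $y$ and $u$,
\begin{equation}\label{few}
\sum_{n\in\A'}p_n(y+\rho nu)^2\le\gamma_1\E(y+ru)^2\qquad\text{if }\A'\subset\A,\ |\A'|\le2m .
\end{equation}

\subsection*{Step 3: Scales}

Rescaling $u$, we may assume that $\rho=1$. This leaves $\theta$, $g_t$ and $\sigma^2\beta_t$ unchanged. Dividing $y$ and $u$ by $|y_0|$ and $\lambda$ by $y_0^2$, we may also assume that $|y_0|=1$. The returns are now nonzero integers, so
\[
1\le a^2+\sigma^2\le Q^2,\qquad|\kappa|\le1,\qquad P_0\le c_t\le Q^2 .
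\]
Put
\[
\tau=\frac{\varepsilon P_0}{4T},\qquad\omega=\frac{\tau}{2T},\qquad R=10Q(1+g_0).
\]
Let $X$ be the least integer not smaller than any of $R^T$, $1/\tau$, $1/\lambda$, the numbers $\beta_t^{\pm1}$, and a large absolute constant. Set
\[
\delta=X^{-m},\qquad\Delta=X\delta,\qquad h=X^2\delta,\qquad\eta=X^{-6}.
\]
Since $T\ge2$ and $M\le Q$, we have $X\ge100Q^2(1+g_0)^2$ and $X\ge T^3M^T$. Also $\omega\ge X^{-2}$, and \eqref{leverage} gives $\gamma_1\ge1/M\ge1/X$. Take $\Gamma$ from Lemma \ref{gadget}. By (c), the numbers $h|z|$, $h|v|$ and $h|z+nv|$ are at most $X^{-7}$.

We have $m\le C\Lambda/T$ and $\ln X\le C(\Lambda+\ln(1/\lambda))$. The function $\lambda(\Lambda+\ln(1/\lambda))$ increases on $(0,1)$. So \eqref{temp} implies
\[
2\lambda m\ln X\le Cc\,\big(1+\ln(1/c)\big)\,\varepsilon P_0/T^2 .
\]
For small $c$ this gives $2\lambda\ln(1/\delta)\le\omega$, and consequently
\begin{equation}\label{small}
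\pi\lambda\le c_t,\qquad\lambda\ln(1/\gamma_1)\le\tau .
\end{equation}
If $\nu$ is uniform on an interval of length $2\delta/Q$, or normal with variance $\delta^4$, then \eqref{kl} now yields
\begin{equation}\label{entropy}
D_t(\nu,y)\le\int L_t(y,u)\,\nu(du)+\omega .
\end{equation}
From \eqref{linear} we get $d_t\le X^2+\ln X$, and hence
\begin{equation}\label{crude}
\bar e_t(y)+\tau\le X(y^2+X^2).
\end{equation}

For $k\ge1$, $t\ge0$ and $t+k\le T-1$, define the price of entry and the corresponding holding by
\begin{align*}
F_{k,t}(y)&=\big[(1-\gamma_1)^{3k-2}g_{t+k}P_ty^2-(4k-1)\tau\big]_+,\\
\hat u_{k,t}(y)&=-\kappa y+\sqrt{F_{k,t}(y)/c_t}.
\end{align*}
We record three facts.
\begin{enumerate}
\item[(F1)] Within the square $|y|,|u|\le X$, moving each argument by at most $4\eta$ changes $L_t$ and $F_{k,t}$ by at most $X^{-4}\le\omega/4$.
\item[(F2)] If $L_t(y,u)\le F_{k,t}(y)$, then $|u|\le(1+\sqrt{g_0})|y|\le2(1+g_0)|y|$.
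\item[(F3)] If $t'\ge t$ and $t'+k'\le t+k$, then
\[
L_t\big(y,\hat u_{k',t'}(y)\big)=\theta^{t'-t}F_{k',t'}(y)\ge F_{k,t}(y).
\]
\end{enumerate}
The first follows from $c_t,g_0\le X/100$, and the second from $P_t\le c_t$. The third holds because $k'\le k$, $g_{t'+k'}\ge g_{t+k}$, $\theta^{t'-t}P_{t'}=P_t$ and $\theta\le1$.

\subsection*{Step 4: The planted set}

For each $t\le T-2$ we choose a set $Y_t\subset\delta\Z\cap[-R^t-1,R^t+1]$ such that
\begin{equation}\label{cover}
\delta\Z\cap[-R^t,R^t]\subset\{b+hz:\ b\in Y_t,\ (z,v)\in\Gamma\},\qquad|Y_t|\le\frac{X^2}{\delta|\Gamma|}.
\end{equation}
The usual random covering argument shows that this is possible. There are $K\le X/\delta$ candidates $b$, and each point to be covered is covered by $|\Gamma|$ of them. Keep each candidate independently with probability $\min\{1,\ln(4K)/|\Gamma|\}$. The covering fails with probability at most $1/4$. With probability at least $1/2$, at most $2K\ln(4K)/|\Gamma|$ candidates are kept. Finally, $2\ln(4K)\le X$, because $X$ is large and $m\le C_0\ln X+1$.

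To \emph{perturb} a number $u^\circ$ means to draw a number uniformly from $[u^\circ+\eta,u^\circ+2\eta]$ if $u^\circ\ge0$, and from $[u^\circ-2\eta,u^\circ-\eta]$ otherwise. Each perturbation uses fresh randomness. Its result has modulus at least $\eta$.

We now define \emph{blocks} of \emph{points}. A block has a base $b$, a holding $u_b$, a level and a date. Its points inherit the level and date. Points carry labels, and are counted separately even if their positions coincide.
\begin{itemize}
\item \emph{Entry blocks.} For each pair $(k,t)$ as in Step 3 and each $b\in Y_t$, let $u_b$ be a perturbation of $\hat u_{k,t}(b)$. The block consists of the points $b+nu_b+h\xi$, with $n\in\A$ and $\xi\in G_n$. It has level $t+k$ and date $t+1$.
\item \emph{Successor blocks.} For each point $x$ of date $s\le T-1$, let $u_x$ be a perturbation of $-\kappa x$. The block has base $x$ and consists of the points $x+nu_x$, with $n\in\A$. It has the level of $x$ and date $s+1$.
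\end{itemize}
By (F2) and induction, points of date $s$ have modulus at most $0.8R^s$. All points, bases and block holdings have modulus at most $0.8X$. The number of points is deterministic. By Lemma \ref{gadget}(a) and \eqref{cover}, it is at most
\[
T^2\cdot\frac{X^2}{\delta|\Gamma|}\cdot MX^{-20}|\Gamma|\cdot TM^{T-1}\le\frac{X^{-17}}{\delta}.
\]
Let $\mathcal E$ be the closed $\Delta$-neighborhood of the set of all points. Its measure is at most $2X^{-16}\le\varepsilon$.

\begin{lemma}\label{random}
For some outcome of the perturbations, $y_0\notin\mathcal E$ and the following holds. For all $|y|,|u|\le X$, fewer than $m$ blocks have a point within $\Delta$ of the set $\{y+nu:n\in\A\}$.
\end{lemma}

\begin{proof}
Reveal the blocks in order of date. Given the past, each point of the next block lies within $2\Delta$ of a prescribed number with probability at most $4\Delta/\eta$, since $|n|\ge1$. The sum of these bounds over all points is at most $4X^{-10}$. In particular, $\Pr(y_0\in\mathcal E)\le4X^{-10}$.

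Fix $(y,u)$, and say that a block is hit if one of its points is within $2\Delta$ of some $y+nu$. The conditional hitting probabilities have deterministic upper bounds whose sum is at most $4MX^{-10}\le X^{-9}$. Summing over sets of $m$ blocks, the probability that at least $m$ blocks are hit is at most $X^{-9m}=\delta^9$.

Take a union bound over the at most $\delta^{-3}$ pairs in $\delta\Z^2\cap[-X,X]^2$. Rounding an arbitrary pair to this grid moves each $y+nu$ by at most $(1+Q)\delta\le\Delta$. The total failure probability is at most $4X^{-10}+\delta^6<1$.
\end{proof}

Fix such an outcome. Let $S(\ell,t)$ be the set of points of level at most $\ell$ and date at least $t$. Put $\Delta_t=T(2Q)^{T-t}\delta$, so that $T\delta\le\Delta_t\le\Delta$. The next lemma says that there is no cheap way into the planted set.

\begin{lemma}\label{shortcut}
Let $k\ge1$, $\ell=t+k\le T-1$ and $|y|\le R^t$. Suppose that
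\[
\dist(y,S(\ell,t))>\Delta_t,\qquad L_t(y,u)<F_{k,t}(y)-\tau .
\]
Then $\dist(y+nu,S(\ell,t+1))\le\Delta_{t+1}$ for at most $2m$ values $n\in\A$.
\end{lemma}

\begin{proof}
Suppose not. By (F2), Lemma \ref{random} applies to $(y,u)$. So a single block, of level at most $\ell$ and date at least $t+1$, serves three distinct values $n_1,n_2,n_3\in\A$. That is,
\begin{equation}\label{three}
|y+n_iu-(b+n_i'u_b+h\xi_i)|\le\Delta_{t+1},\qquad i=1,2,3,
\end{equation}
with $n_i'\in\A$. Here $\xi_i\in G_{n_i'}$ for an entry block, and $\xi_i=0$ for a successor block.

Let $\alpha=(n_2-n_3,\,n_3-n_1,\,n_1-n_2)$. Then $\sum\alpha_i=\sum\alpha_in_i=0$ and $\sum|\alpha_i|\le4Q$. So \eqref{three} gives
\begin{equation}\label{relation}
\Big|u_b\sum\alpha_in_i'+h\sum\alpha_i\xi_i\Big|\le4Q\Delta .
\end{equation}
It follows that $|u_b\sum\alpha_in_i'|\le8QX^{-7}<\eta\le|u_b|$. The integer $\sum\alpha_in_i'$ therefore vanishes, and $(n_i')$ is an affine image of $(n_i)$. By rigidity, either the $n_i'$ are all equal, or $n_i'=n_i$ for all $i$.

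We use one observation in each case. If $|A+n_iB|\le\zeta$ for $i=1,2$, then $|B|\le\zeta$ and $|A|\le2Q\zeta$, because $|n_1-n_2|\ge2$.

\emph{The $n_i'$ are all equal.} Since $4Q\Delta<h$, \eqref{relation} gives $\sum\alpha_i\xi_i=0$. The $\xi_i$ are then equal, by Lemma \ref{gadget}(b) in the case of an entry block. So the three numbers $y+n_iu$ are within $\Delta_{t+1}$ of one point $x\in S(\ell,t+1)\subset S(\ell,t)$. Hence $|y-x|\le2Q\Delta_{t+1}=\Delta_t$, a contradiction.

\emph{$n_i'=n_i$, for a successor block.} The observation gives $|y-b|\le\Delta_t$. The base $b$ is a point of $S(\ell,t)$, again a contradiction.

\emph{$n_i'=n_i$, for an entry block.} Let $(k',t')$ be the pair of the block. Then $t'\ge t$ and $t'+k'\le\ell$. With $\zeta=2X^{-7}$, the observation gives $|y-b|\le\eta$ and $|u-u_b|\le\eta$. Thus $|u-\hat u_{k',t'}(b)|\le3\eta$. By (F1) and (F3), $L_t(y,u)\ge F_{k,t}(y)-\omega/2$, contrary to the assumption.
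\end{proof}

\subsection*{Step 5: The initial policy and upper bounds}

For $s\le T-1$, let $I_s\subset\mathcal E$ be the set of states within $(s+1)\delta$ of a point of date $s$ and level at most $s$. For $y\in I_s$, let $x$ be the nearest such point, with ties broken in a fixed order. Define
\[
\pi_s^0(\cdot\mid y)=
\begin{cases}
\N(u_x,\delta^4),&y\in I_s,\\
\bar\pi_s(\cdot\mid y),&y\notin I_s .
\end{cases}
\]

\begin{lemma}\label{values}
The policy $\pi^0$ has the following properties.
\begin{enumerate}
\item[(a)] $e_s^0\le2(T-s)\omega$ on $I_s$, and $e_s^0\le\bar e_s+\tau$ everywhere.
\item[(b)] Let $x$ be a point of date $s$ and level $\ell$. If $k\ge\max\{0,\ell-s\}$ and $|y-x|\le(s+1)\delta$, then $e_s^k(y)\le2(T-s)\omega$.
\item[(c)] If $k\ge1$, $t+k\le T-1$ and $|y|\le R^t$, then $\B_te_{t+1}^{k-1}(y)\le F_{k,t}(y)+\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use backward induction from $e_T^0=0$. Outside $I_s$ the two policies agree, so the second bound passes from $s+1$ to $s$ by \eqref{gap}. On $I_s$ it follows from the first bound, since $2T\omega=\tau$.

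Let $y\in I_s$, and write $u=u_x+\zeta$ with $\zeta\sim\N(0,\delta^4)$. As $L_s(x,-\kappa x)=0$, (F1) and \eqref{entropy} bound the first term in \eqref{gap} by $\omega/4+X\delta^4+\omega$.

If $|\zeta|\le\delta/Q$, then each $y+nu$ is within $(s+2)\delta$ of the point $x+nu_x$. So $e^0_{s+1}(y+nu)\le2(T-s-1)\omega$. By Chebyshev's inequality, the event $|\zeta|>\delta/Q$ has probability at most $X\delta^2$. By \eqref{crude} and $|y+nu|\le X+Q|\zeta|$, it contributes at most $3X^4\delta^2+2X^2\delta^4$. Since $\delta\le X^{-9}$, the terms containing $\delta$ add up to less than $\omega/4$. This proves (a), and shows that $\pi^0$ is admissible.

(b) We again use backward induction, the case $s=T$ being trivial. If $\ell\le s$, then $y\in I_s$, and (a) and Theorem \ref{upper}(i) apply. Otherwise $k\ge1$, and $e_s^k\le\B_se^{k-1}_{s+1}$. In \eqref{bellman}, take $\nu$ uniform on the interval of radius $\delta/Q$ around $u_x$. By (F1) and \eqref{entropy}, $D_s(\nu,y)\le2\omega$. Every successor is within $(s+2)\delta$ of a point of date $s+1$ and level $\ell$, so the induction hypothesis applies with $k-1$.

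(c) By \eqref{cover}, $|y-b-hz|\le\delta$ for some $b\in Y_t$ and $(z,v)\in\Gamma$. Consider the entry block with pair $(k,t)$ and base $b$. Take $\nu$ uniform on the interval of radius $\delta/Q$ around $u_b+hv$. By (F1) and \eqref{entropy}, $D_t(\nu,y)\le F_{k,t}(y)+2\omega$. Every successor $y+nu$ is within $2\delta$ of the point $b+nu_b+h(z+nv)$, which has date $t+1$ and level $t+k$. By (b), $e^{k-1}_{t+1}(y+nu)\le2(T-t-1)\omega$. Adding the two bounds proves (c).
\end{proof}

Part (a) gives assertion (i) of the theorem.

\subsection*{Step 6: The lower bound}

We prove by induction on $k$ that
\begin{equation}\label{claim}
e_t^k(y)\ge(1-\gamma_1)^{3k}g_{t+k}P_ty^2-(4k+1)\tau
\end{equation}
whenever $t+k\le T-1$, $|y|\le R^t$ and $\dist(y,S(t+k,t))>\Delta_t$.

Let $k=0$. The hypothesis implies $y\notin I_t$. Under $\bar\pi_s$, the next state has density at most $(\lambda\beta_s)^{-1/2}\le X$, so it falls in $\mathcal E$ with probability at most $2X^{-15}$. On $\mathcal E$ we have $\bar e_{s+1}-e^0_{s+1}\le2X^3$ by \eqref{crude}. The product of these two bounds is less than $\omega$. Backward induction in \eqref{gap} now gives $e_s^0\ge\bar e_s-(T-s)\omega$ outside $I_s$. Since $d_t\ge0$, \eqref{claim} follows.

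Now let $k\ge1$, and put
\[
W=(1-\gamma_1)^{3k-2}g_{t+k}P_ty^2 .
\]
If $W\le(4k-1)\tau$, the right side of \eqref{claim} is negative and there is nothing to prove. Otherwise $F_{k,t}(y)=W-(4k-1)\tau$. Call $u$ \emph{cheap} if $L_t(y,u)<F_{k,t}(y)-\tau$.

Let $u$ be cheap. By (F2), all successors satisfy $|y+nu|\le R^{t+1}$. By Lemma \ref{shortcut}, the induction hypothesis applies to all but at most $2m$ of them. At the others we use $e^{k-1}_{t+1}\ge0$. Then \eqref{few} and \eqref{square} give
\begin{align*}
\E e_{t+1}^{k-1}(y+ru)&\ge(1-\gamma_1)^{3k-2}g_{t+k}P_{t+1}\E(y+ru)^2-(4k-3)\tau\\
&\ge W-(4k-3)\tau=F_{k,t}(y)+2\tau .
\end{align*}
By Lemma \ref{values}(c) and \eqref{gibbs}, every cheap $u$ therefore satisfies
\[
\pi_t^k(u\mid y)\le\exp(-\tau/\lambda)\,\pi_t^*(u\mid y).
\]
By \eqref{small}, the cheap holdings have total probability at most $\gamma_1$ under $\pi^k_t(\cdot\mid y)$. Using \eqref{gap}, \eqref{dv} with $\zeta=\gamma_1$, and \eqref{small}, we obtain
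\begin{align*}
e_t^k(y)\ge D_t\big(\pi_t^k(\cdot\mid y),y\big)
&\ge(1-\gamma_1)^2\big(F_{k,t}(y)-\tau\big)_+-\tau\\
&\ge(1-\gamma_1)^2W-(4k+1)\tau .
\end{align*}
This is \eqref{claim}.

If $|y|\le1$ and $y\notin\mathcal E$, the conditions on $y$ in \eqref{claim} hold. Since $(1-\gamma_1)^3\ge1-\gamma$ and $(4k+1)\tau\le4T\tau=\varepsilon P_0$, assertion (ii) follows. \qed

\section{Proof of Theorem \ref{smooth}}

The policy $\pi^0$ is admissible, because $0\le e^0_t\le H$. Put $f_k=e^k_{T-1-k}$ and $H_k=H^{(2/3)^k}$. Below, the constants may depend on everything except $H$ and $y$. We show by induction on $k\le T-1$ that, for large $H$,
\begin{equation}\label{plateau}
cH_k\mathbf 1_{\{|y-y_0|\le T-k\}}\le f_k(y)\le CH_k\mathbf 1_{\{|y-y_0|\le T+k\}}+C(y^2+\ln H).
\end{equation}
This holds for $k=0$. Assume it for some $k\le T-2$, and let $t=T-2-k$. By Theorem \ref{upper}(i), $f_{k+1}\le\B_tf_k$.

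Suppose that $|y-y_0|>T+k+1$. In \eqref{bellman}, take $\nu$ uniform on $[0,1/H]$. By Chebyshev's inequality, $y+ru$ comes within $T+k$ of $y_0$ with probability at most $C/H^2$. Hence $\B_tf_k(y)\le C(y^2+\ln H)$.

Suppose that $|y-y_0|\le T+k+1$. Take $\nu$ uniform on $[H_k^{1/3},H_k^{1/3}+1]$. Since $r$ has a bounded density, $y+ru$ comes within $T+k$ of $y_0$ with probability at most $CH_k^{-1/3}$. Therefore
\begin{equation}\label{escape}
\B_tf_k(y)\le CH_k^{2/3}=CH_{k+1}.
\end{equation}
This proves the upper bound in \eqref{plateau} for $k+1$.

For the lower bound, let $|y-y_0|\le T-k-1$. The density of $r$ is bounded below near zero, so $\Pr(|ru|\le1)\ge c/(1+|u|)$ for all $u$. Thus
\[
\E f_k(y+ru)\ge\frac{cH_k}{1+|u|}.
\]
The density $\nu=\pi_t^{k+1}(\cdot\mid y)$ attains the minimum in \eqref{bellman}, and $D_t\ge0$. So \eqref{escape} gives
\[
\int\frac{\nu(du)}{1+|u|}\le CH_k^{-1/3}.
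\]
By Jensen's inequality, $1+\int|u|\,\nu(du)\ge cH_k^{1/3}$. As $y$ is bounded, it follows that $\int L_t(y,u)\,\nu(du)\ge cH_k^{2/3}$ for large $H$. Now \eqref{gap} and \eqref{dv} with $\zeta=1/2$ give $f_{k+1}(y)\ge cH_{k+1}$.

This completes the induction. Taking $y=y_0$ in \eqref{plateau} proves the theorem. \qed

\end{document}
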